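# Testing Monotonic Additive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is *mono-additive* if it has the form $u(\sum_i v_i(x_i))$ with $u$ monotonic. Kalai showed how to learn $E[y|x]$ under the assumption that it has this form. We ask what it costs to check the assumption. For independent features with arbitrary unknown distributions, we show that the error of the best mono-additive fit can be estimated to within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ nonadaptive, possibly noisy, queries. The bound does not depend on the number of features, the Lipschitz constant of $u$, or the variation of the $v_i$. With exact queries we get a polynomial-time test that never rejects a mono-additive function. A special case is a test for halfspaces on the Boolean cube with one-sided error.

The results rest on a dimension reduction theorem. If the features are grouped at random into $\mathrm{poly}(1/\epsilon)$ blocks, then allowing arbitrary interactions inside each block improves the best fit by at most $\epsilon$ in expectation.

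## 1 Introduction

A risk score is often built by awarding points for each feature, adding them up, and reading a probability from a table. This amounts to assuming that
$$f(x)=E[y|x]=u\Big(\sum_{i=1}^n v_i(x_i)\Big)$$
for a monotonic *link* $u$. Following Kalai [15], we call such functions *mono-additive*. He showed that regression graphs learn them in time polynomial in the Lipschitz constant of $u$ and the total variation of the $v_i$. That guarantee says nothing when the assumption is false. Can one find out whether it holds, and by how much it fails, more cheaply than one can learn?

Figure 1 shows that the assumption can fail in an inconspicuous way. With more features, the smallest contradiction of this kind can involve arbitrarily many entries [24].

| | $x_2=1$ | $x_2=2$ | $x_2=3$ |
|---|---|---|---|
| $x_1=1$ | 10% | 20% | 60% |
| $x_1=2$ | 30% | 50% | 70% |
| $x_1=3$ | 40% | 80% | 90% |

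**Fig. 1.** An invented risk table that increases in both features but is not mono-additive. In the comparisons $30>20$, $80>70$ and $60>40$, the winners use each row and column once, and so do the losers. Their total scores would therefore be equal.

Let $\mathrm{opt}(f)$ be the infimum of $E[(h(x)-f(x))^2]$ over all mono-additive $h$. We assume that the features are independent, and nothing else about their distributions. An algorithm may draw unlabelled examples and may *query* points of its choice. A query at $x$ returns a fresh label $y\in[0,1]$ with mean $f(x)$. This is the situation in a designed experiment, or when $f$ is a trained black-box model that one hopes to replace by a score.

**Theorem 1.** *There are nonadaptive algorithms using $\mathrm{poly}(1/\epsilon)\log(1/\delta)$ unlabelled examples and queries that do the following, for every product distribution on $\mathbb R^n$ and every $f$ with values in $[0,1]$.*

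1. *The first outputs a number that is within $\epsilon$ of $\mathrm{opt}(f)$ with probability $1-\delta$. For binary labels, it can likewise estimate the least classification error of a threshold of an additive function.*
2. *The second is given exact values $y=f(x)$. It always accepts if $f$ is mono-additive, and it rejects with probability $1-\delta$ if $\mathrm{opt}(f)\ge\epsilon$. It runs in time $n\cdot\mathrm{poly}(1/\epsilon)\log(1/\delta)$.*

On $\{0,1\}^n$ every additive function is affine. There the theorem covers the mono-linear functions $u(w\cdot x)$ and the halfspaces. The exponent we obtain is very large, about 2400, and we have not tried to reduce it. The first algorithm also spends $\exp(\mathrm{poly}(1/\epsilon))$ time on a fitting problem whose size is independent of $n$.

### 1.1 Grouping the features

Assign each feature independently and uniformly to one of $m$ blocks $B=(B_1,\dots,B_m)$. Let $\mathrm{opt}_B(f)$ be the least error of a function $u(\sum_j V_j(x_{B_j}))$, where $u$ is monotonic and each $V_j$ is an *arbitrary* function of its block. When $n$ is much larger than $m$, this class is enormous, and its best member may be tailored to the partition. Nevertheless it fits hardly any better.

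**Theorem 2.** *There is an absolute constant $C$ such that, for every integer $T\ge2$, $m=T^{170}$, every product distribution and every $f$ with values in $[0,1]$,*
$$\mathrm{opt}(f)-C/\sqrt T\ \le\ E_B[\mathrm{opt}_B(f)]\ \le\ \mathrm{opt}(f).$$

A sum of independent terms can have a few dominant terms, a Gaussian part made of many small terms, and a Poisson part made of rare large ones. A block function $V_j$ may produce its small fluctuations and its rare jumps through complicated interactions. The main step, Lemma 2, gives one explicit additive function that imitates both, as far as any single feature can tell. Because the partition is random, $f$ can tell little more.

## 2 Related work

Additive models with an unknown link have been studied mostly from the point of view of estimation [13, 15, 16]. For misspecified single-index models, recent guarantees compare a learned predictor with linear functions under a family of losses [2, 11, 14]. Under product distributions, thresholds of additive functions can be learned agnostically by polynomial regression [4]. Kong and Valiant [17] estimate the error of the best linear predictor from a sublinear number of examples. We know of no earlier test of mono-additivity whose query complexity is independent of $n$.

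The closest work is on halfspaces. Matulef, O'Donnell, Rubinfeld and Servedio [18] test them with $\mathrm{poly}(1/\epsilon)$ queries, under the uniform distribution on the cube and under the Gaussian distribution. Their tests estimate Fourier or Hermite weights. They have two-sided error and do not estimate the distance. De, Mossel and Neeman [5] estimate the distance to halfspaces and other low-dimensional classes in Gaussian space, with a number of queries independent of $n$. Theorem 1 extends the result of [18] on the cube to real-valued functions, arbitrary alphabets and unknown product distributions. It also gives one-sided error and distance estimation at polynomial cost.

Some assumption on the distribution is needed, since distribution-free testing of halfspaces on the cube takes $n^{\Omega(1)}$ queries [9]. Queries matter as well: from random examples alone, testing Gaussian halfspaces takes roughly $\sqrt n$ examples [1, 12]. Sums with no link satisfy a four-point identity, which is the basis of direct sum testing [7]. With an unknown link, the identity is replaced by the cancellation conditions of measurement theory [22], which have unbounded length [24].

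We borrow several techniques. Random partitions of the features come from junta testing [8], and testing by fitting a small model comes from [6]. We exchange blocks one at a time by Lindeberg's method, as in [19]. The first two terms of formula (4) are an anchored first-order expansion [21]. Lemma 3 is in the spirit of sampling results for dense graphs [10], and its proof uses the argument of Biau, Devroye and Lugosi [3] for clustering in Hilbert space.

## 3 Definitions

The distribution of $x$ is a product measure $\mu$. All functions are Borel, $\|\cdot\|$ is the $L^2$ norm, and $I(\cdot)$ is an indicator. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. Links are nondecreasing maps $\mathbb R\to[0,1]$, which loses no generality. We write $x'^{\,i\leftarrow x_i}$ for the point $x'$ with coordinate $i$ replaced by $x_i$.

To treat regression and classification together, fix $b\in\{1,2\}$ and let
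$$\mathrm{err}(h)=E[h^b-2hf+f^b].$$
For $b=2$ this is squared error. For $b=1$, and binary $h$ and $y$, it is $P[h(x)\ne y]$. In that case err is affine in $h=\int_0^1I(h>\theta)\,d\theta$, so thresholds of additive functions do as well as general mono-additive functions. In both cases the integrand lies in $[0,1]$ and is 2-Lipschitz in $h$. From now on opt and $\mathrm{opt}_B$ refer to err, and we prove Theorem 2 for both values of $b$.

We use the Efron–Stein decomposition $\varphi=\sum_{A\subseteq[n]}\varphi^A$ [20, Ch. 8]. Its terms are orthogonal. The term $\varphi^A$ depends only on $x_A$, and averages to zero over any one coordinate in $A$. The *main effect* of feature $i$ is
$$\varphi_i(x_i)=\varphi^{\{i\}}=E[\varphi|x_i]-E[\varphi].$$
In particular $\sum_i\|\varphi_i\|^2\le\|\varphi\|^2$. The squared distance from $\varphi$ to the functions that ignore $x_J$ is $\sum_{A\cap J\neq\emptyset}\|\varphi^A\|^2$.

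The Rademacher average of a class on $N$ independent examples $s_p$ is $E\sup_\varphi\frac1N\sum_p\sigma_p\varphi(s_p)$, where the $\sigma_p$ are random signs. We use the following standard facts [23, Ch. 26, 28].

- The expected supremum of the true mean minus the sample mean is at most twice the Rademacher average.
- Taking convex combinations does not increase the average.
- Composing with $L$-Lipschitz maps, one for each example, multiplies it by at most $L$.
- For halfspaces in $\mathbb R^d$ it is $O(\sqrt{d\log N/N})$.

## 4 Fitting on a random grid

The algorithm has an integer parameter $T\ge 2$. Set $m=T^{170}$, $k=m^5$ and $N=m^7$. One *round* is as follows.

1. Choose a random partition $B$ into $m$ blocks. Empty blocks are allowed.
2. Draw $k$ unlabelled examples. For $a\in[k]^m$, let $x^a$ be the point that copies block $B_j$ from example number $a_j$, for each $j$. We call $[k]^m$ the *grid*.
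3. Choose $N$ independent uniform grid points $a$. Query each $x^a$ twice, obtaining $y_1$ and $y_2$.
4. Over all mono-additive functions $h(a)=u(\sum_jw_{j,a_j})$ on the grid, minimize the sample mean of $(h-y_1)(h-y_2)$ if $b=2$, or of $h-2hy_1+y_1$ if $b=1$. Output the minimum $Z$.

Each query point has distribution $\mu$. Given the point, the loss in step 4 has mean $h^b-2hf+f^b$.

Step 4 can be done by listing the weak orderings of the $N$ points. Linear programming decides which orderings are induced by some $w$, and for each of these the best link is found by isotonic regression or a linear program.

## 5 From blocks to features

Lemma 1 puts a block model in a normal form. Lemma 2 replaces one small block by an additive function. We then replace all the blocks in turn.

### 5.1 A smooth representation

Under a product distribution, substitutes for the Lipschitz and variation bounds of [15] are always available.

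**Lemma 1.** *Let $T\geq 1$. Every function of the form $u(\sum_jV_j(x_{B_j}))$ is within $C/\sqrt T$ in $L^1$ of another function of this form for which*
$$|u'|,|u''|,|u'''|\le C\qquad\text{and}\qquad\sum_jE[\min(V_j^2,1)]\le T,$$
*and for which $V_j=0$ on empty blocks.*

The proof is in Appendix A. Once the link is Lipschitz, each $v_i$ of a mono-additive function can be approximated in probability by a step function. So $\mathrm{opt}(f)$ is also the infimum over the functions of [15], those with finite Lipschitz constant and finite variation.

### 5.2 Replacing one small block

In this subsection $x$ and $x'$ are independent draws of the features of one block.

**Lemma 2.** *Let $V$ be a real function with $t=E[\min(V^2,1)]\le1/16$. There is a function $G(x,x')$, additive in $x$ for each $x'$, with $E[\min(G^2,1)]\le Ct$ and the following property. If $|\psi|,|\psi'|,|\psi''|,|\psi'''|\le1$, then*
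$$\Phi(x)=\psi(V(x))-E_{x'}[\psi(G(x,x'))]$$
*satisfies*
$$|E[\Phi]|\le Ct^{21/20},\qquad\sum_i\|\Phi_i\|^2\le Ct^{11/10},\qquad\|\Phi\|^2\le Ct.$$

What matters is that the first two exponents exceed 1, so that these errors remain small when summed over blocks.

*Proof.* If $t=0$ take $G=0$. Otherwise let $W$ be $V$ clipped to $[-1,1]$, so that $E[W^2]=t$. Let $\tau=t^{1/5}$, and note that $E|W|\le\sqrt t\le\tau/2$.

*Heavy and light features.* Call a value $x_i$ *active* if $E[\,|W|\mid x_i]>\tau$. At an active value the main effect of $|W|$ exceeds $\tau/2$. Hence $\sum_iP[x_i\text{ active}]\le4t/\tau^2$.

Call feature $i$ *heavy* if $x_i$ or $x'_i$ is active, and *light* otherwise. By independence,
$$P[\text{at least two features are heavy}]\le\tfrac12(8t/\tau^2)^2=32\,t\tau.\tag{1}$$
Let $z$ agree with $x$ on the heavy features and with $x'$ on the light ones. Heaviness is symmetric in $x_i$ and $x_i'$. So $z_i$ has the law of $x_i$, and $z$ has the law of $x$.

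For bounded $\varphi$ define
$$D_i\varphi=I(i\text{ light})\,\big(\varphi_i(x_i)-\varphi_i(x_i')\big),\qquad U_\varphi=\sum_iD_i\varphi.$$
The $D_i\varphi$ are independent, and each changes sign when $x_i$ and $x'_i$ are exchanged. If $|\varphi|\le|W|$ pointwise, then $|D_i\varphi|\le2\tau$, and so
$$E[U_\varphi^2]\le2t,\qquad E[U_\varphi^4]\le3(2t)^2+4\tau^2\cdot2t\le20\,\tau^2t.\tag{2}$$

Given a light pair $(x_i,x'_i)$, the mean of $\varphi(z)$ is $E[\varphi]+\varphi_i(x_i')$. For any bounded $\varphi$ and $\xi$, exchanging $x_i$ and $x_i'$ therefore gives $E[\varphi(z)D_i\xi]=-\frac12E[D_i\varphi\,D_i\xi]$. Summing over $i$,
$$E[\varphi(z)\,U_\xi]=-\tfrac12E[U_\varphi U_\xi].\tag{3}$$

*The construction.* Put $Y=U_W$ and
$$G(x,x')=V(x')+\sum_{i\text{ heavy}}\big(V(x'^{\,i\leftarrow x_i})-V(x')\big)+Y.\tag{4}$$
For fixed $x'$, this is a sum of functions of single coordinates of $x$. Outside the event in (1), we have $G=V(z)+Y$.

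It follows from (1) and (2) that $E[\min(G^2,1)]\le Ct$. Since $|\psi(v)-\psi(0)|\le2\min(|v|,1)$, we also get $\|\Phi\|^2\le Ct$.

*Light features act linearly.* We claim that whenever $|\chi|,|\chi'|,|\chi''|\le1$,
$$E\big[(U_{\chi(V)}-\chi'(0)Y)^2\big]\le Ct\sqrt\tau.\tag{5}$$
The variable being squared is $U_e$, where $e=\chi(V)-\chi(0)-\chi'(0)W$. We have $|e|\le3W^2\le3|W|$, and hence $E[|e|^{4/3}]\le Ct$. By (3), Hölder's inequality, and (2) applied to $e/3$,
$$E[U_e^2]=-2E[e(z)U_e]\le Ct^{3/4}(\tau^2t)^{1/4}.$$
This proves (5).

*The mean.* By (1), Taylor's theorem, and the fact that $z$ has the law of $x$,
$$-E[\Phi]=E[\psi'(V(z))Y]+\tfrac12E[\psi''(V(z))Y^2]+O(E|Y|^3+t\tau).$$
By (3), and (5) with $\chi=\psi'$, the first term is
$$-\tfrac12E[U_{\psi'(V)}Y]=-\tfrac12\psi''(0)E[Y^2]+O(t\tau^{1/4}).$$
Since $|\psi''(V)-\psi''(0)|\le2|W|$, Cauchy–Schwarz and (2) show that the second term is $\frac12\psi''(0)E[Y^2]+O(t\tau)$. They also give $E|Y|^3=O(t\tau)$. The leading terms cancel, leaving $O(t\tau^{1/4})=O(t^{21/20})$.

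*The main effects.* Let $\varphi=\psi(V)$, and write
$$\psi(G)=\varphi(z)+\psi'(0)Y+\rho.$$
Then $|\rho|$ is at most $2|W(z)||Y|+Y^2$ plus twice the indicator of the event in (1). By (1), (2) and Cauchy–Schwarz, $E[\rho^2]\le Ct\tau$. So the main effects of $E_{x'}[\rho]$ have total squared norm at most $Ct\tau$.

It remains to consider $\varphi(x)-E_{x'}[\varphi(z)+\psi'(0)Y]$. Since $\varphi_i(x_i)-\varphi_i(z_i)=D_i\varphi$, its $i$th main effect is
$$E_{x_i'}[D_i\varphi-\psi'(0)D_iW].$$
By Jensen's inequality and (5) with $\chi=\psi$, these have total squared norm at most $Ct\sqrt\tau=Ct^{11/10}$. □

### 5.3 Replacing all the blocks

*Proof (of Theorem 2).* A sum over features is also a sum over blocks, so $\mathrm{opt}_B(f)\le\mathrm{opt}(f)$ for every $B$.

For the other direction, let $d=T^2$ and
$$g=\sum_{|A|\le d}f^A,\qquad\mathrm{Inf}_i=\sum_{A\ni i,\ |A|\le d}\|f^A\|^2.$$
These do not depend on $B$, and $\sum_i\mathrm{Inf}_i\le d$. Let $\beta(A)$ be the number of blocks that meet $A$. We measure how unlucky the partition is by
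$$\kappa=\sum_{\substack{|A|>d\\ \beta(A)\le d}}\|f^A\|^2+\sum_j\sum_{\substack{|A|\le d\\|A\cap B_j|\ge2}}\|f^A\|^2+\sum_j\sum_{\substack{i,i'\in B_j\\ i\ne i'}}\mathrm{Inf}_i\,\mathrm{Inf}_{i'}.$$
Two given features share a block with probability $1/m$. Hence each of the three sums has expectation at most $d^2/m$. (For the first, fix $d+1$ elements of $A$; two of them must share a block.) Thus $T^{41}E[\kappa^{1/4}]\le C/\sqrt T$, and it suffices to prove, for each fixed $B$, that
$$\mathrm{opt}(f)\le\mathrm{opt}_B(f)+C\big(T^{-1/2}+T^{41}\kappa^{1/4}\big).\tag{6}$$
We may assume that $\kappa\le1$.

Take any block model $F=u(\sum_jV_j)$. At a cost of $C/\sqrt T$ in error, we may assume that it has the form given by Lemma 1. Let $t_j=E[\min(V_j^2,1)]$, so that $\sum_jt_j\le T$. Call block $j$ *small* if $t_j\le T^{-40}$, and *large* otherwise. There are at most $T^{41}$ large blocks.

Draw $x'\sim\mu$ independently of $x$. For a small block, let $G_j$ be given by Lemma 2. For a large block, let $i(j)\in B_j$ maximize $\mathrm{Inf}_i$, and let $G_j=V_j(x'^{\,i(j)\leftarrow x_{i(j)}})$. In both cases $G_j$ involves only block $j$ of $x$ and $x'$, and $E[\min(G_j^2,1)]\le Ct_j$.

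For every $x'$, the function $H=u(\sum_jG_j)$ is mono-additive in $x$. Writing $Q=F-E_{x'}[H]$, we have
$$\mathrm{opt}(f)-\mathrm{err}(F)\le E_{x'}[\mathrm{err}(H)]-\mathrm{err}(F)=E[H^b-F^b]+2E[(f-g)Q]+2E[gQ].\tag{7}$$
We bound the three terms on the right.

*The term $E[(f-g)Q]$.* Setting $V_j$ and $G_j$ to zero changes $Q$ by at most $C\sqrt{t_j}$ in $L^2$, and leaves a function that ignores block $j$. Hence $\sum_{A\cap B_j\ne\emptyset}\|Q^A\|^2\le Ct_j$. Summing over $j$,
$$\sum_A\beta(A)\|Q^A\|^2\le CT.$$
Divide the sets with $|A|>d$ according to whether $\beta(A)\le d$. Cauchy–Schwarz gives
$$|E[(f-g)Q]|\le\sqrt\kappa+\sqrt{CT/d}=\sqrt\kappa+O(T^{-1/2}).$$

*The term $E[gQ]$.* Let $R_j=\sum_{l<j}G_l+\sum_{l>j}V_l$, which does not involve block $j$ of $x$ or $x'$. Then
$$Q=\sum_jQ^{(j)},\qquad Q^{(j)}=E_{x'}\big[u(R_j+V_j)-u(R_j+G_j)\big].\tag{8}$$

Suppose that block $j$ is small. Write $g=g_{j,0}+g_{j,1}+g_{j,2}$, collecting the terms for which $|A\cap B_j|$ is zero, one, and at least two. Fix all coordinates of $x$ and $x'$ outside the block. Then $g_{j,0}$ is constant, and $g_{j,1}$ is a sum of mean-zero functions of single coordinates.

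Apply Lemma 2 to $\psi(v)=u(R_j+v)/C$. Its three bounds control the inner products with the three parts of $g$. Averaging over the outside coordinates, and using $\|g_{j,0}\|\le1$,
$$|E[gQ^{(j)}]|\le C\big(t_j^{21/20}+\|g_{j,1}\|\,t_j^{11/20}+\|g_{j,2}\|\,t_j^{1/2}\big).$$
Now $t_j^{1/20}\le T^{-2}$, while $\sum_j\|g_{j,1}\|^2\le d$ and $\sum_j\|g_{j,2}\|^2\le\kappa$. By Cauchy–Schwarz, the small blocks together contribute at most
$$C\big(T^{-1}+\sqrt{d\,T^{-3}}+\sqrt{\kappa T}\big)=O\big(T^{-1/2}+\sqrt{\kappa T}\big).$$

Suppose that block $j$ is large. Then $|Q^{(j)}|\le1$, and $Q^{(j)}$ averages to zero over the coordinates in $J=B_j\setminus\{i(j)\}$. It is therefore orthogonal to every $f^A$ with $A\cap J=\emptyset$. So $|E[gQ^{(j)}]|\le\sqrt\alpha$, where $\alpha=\sum_{i\in J}\mathrm{Inf}_i$.

Let $\Sigma=\sum_{i\in B_j}\mathrm{Inf}_i$. By the choice of $i(j)$,
$$\alpha^2\le\Sigma\,(\Sigma-\mathrm{Inf}_{i(j)})\le\Sigma^2-\sum_{i\in B_j}\mathrm{Inf}_i^2\le\kappa.$$
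Hence the large blocks together contribute at most $T^{41}\kappa^{1/4}$.

*The term $E[H^b-F^b]$.* Telescope as in (8), with $u^b$ in place of $u$. Its first three derivatives are also bounded. A large block contributes zero, because $G_j$ and $V_j$ have the same law. A small block contributes $O(t_j^{21/20})$ by Lemma 2. The total is $O(1/T)$.

Substituting these bounds in (7) and taking the infimum over block models proves (6). □

## 6 Estimation and testing

It remains to estimate $\mathrm{opt}_B(f)$. The grid is built from only $k$ examples, while the model fitted to it has $mk$ free weights, so one might fear overfitting. Monotonicity of the link prevents it.

**Lemma 3.** *Fix $B$, and let $\hat f(a)=f(x^a)$, regarded as a function of $m$ features under the uniform distribution on $[k]^m$. Then*
$$\mathrm{opt}_B(f)\le E[\mathrm{opt}(\hat f)]+Cmk^{-1/4}.$$

*Proof.* The $mk$ sampled block values are independent. We replace the blocks one at a time, each by a uniform index into its sample, and show that each step lowers the optimum by at most $Ck^{-1/4}$ in expectation.

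Consider one step, and condition on the earlier samples. Write the target as $f(s,\omega)$, where $s$ is the current block and $\omega$ comprises the others. Let $s_1,\dots,s_k$ be the sample. For a function $c(\omega)$ with values in $[0,1]$, put
$$\lambda_c(s)=E_\omega\big[c^b-2c\,f(s,\omega)+f(s,\omega)^b\big].$$
The Rademacher average of the class of all $\lambda_c$ is at most
$$\frac1kE\Big|\sum_p\sigma_p\Big|+\frac2kE\Big\|\sum_p\sigma_pf(s_p,\cdot)\Big\|\le\frac3{\sqrt k}.$$
By contraction and the identity $\min(v,v')=(v+v'-|v-v'|)/2$, the average for minima of functions from two classes is at most the sum of their averages. Let $r=\lceil k^{1/4}\rceil$ and
$$\Delta=\sup_{c_1,\dots,c_r}\Big(E_s\big[\min_l\lambda_{c_l}(s)\big]-\frac1k\sum_p\min_l\lambda_{c_l}(s_p)\Big).$$
It follows that $E[\Delta]\le6r/\sqrt k$.

Now take any model $h=u(w_p+R(\omega))$ for the problem after the replacement. Here $p\in[k]$, and $R$ is additive over the other blocks. The functions $c_v=u(v+R(\cdot))$ are pointwise nondecreasing in $v\in\mathbb R$. So the $L^1$ distance between two of them is the difference of their means, which lie in $[0,1]$. We can therefore choose $v_1,\dots,v_r$ so that every $c_v$ is within $1/r$ in $L^1$ of some $c_{v_l}$. Then
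$$\frac1k\sum_p\min_l\lambda_{c_{v_l}}(s_p)\le\mathrm{err}(h)+\frac2r.$$
Let $V(s)$ be the first $v_l$ that minimizes $\lambda_{c_{v_l}}(s)$. The function $u(V(s)+R(\omega))$ is a model for the problem before the replacement, and its error is at most $\mathrm{err}(h)+2/r+\Delta$. Finally, $2/r+E[\Delta]\le Ck^{-1/4}$. □

**Lemma 4.** *The output of one round satisfies $\mathrm{opt}(f)-C/\sqrt T\le E[Z]\le\mathrm{opt}(f)$.*

*Proof.* If $h$ is mono-additive, then $a\mapsto h(x^a)$ is a candidate in step 4, and its expected sample loss is $\mathrm{err}(h)$. This gives the upper bound.

For the lower bound, condition on $B$ and the unlabelled examples. Every candidate $h$ is an average of the functions $I(h>\theta)$. Each of these is a halfspace in the $mk$ variables $I(a_j=p)$. The loss is 2-Lipschitz in $h$, so the conditional mean of $Z$ is at least
$$\mathrm{opt}(\hat f)-C\sqrt{mk\log N/N}.$$
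Take expectations, and apply Lemma 3 and Theorem 2. With $k=m^5$ and $N=m^7$, both sampling errors are $O(m^{-1/4})$. □

*Proof (of Theorem 1).* Choose $T=O(\epsilon^{-2})$ so that the bias in Lemma 4 is at most $\epsilon/2$. A round then uses $O(\epsilon^{-2380})$ examples and queries.

For part 1, average $O(\epsilon^{-2}\log(1/\delta))$ independent rounds. Since $|Z|\le1$, Hoeffding's inequality gives the claim.

For part 2, take $b=2$. In place of step 4, check the feasibility of the linear system
$$\sum_jw_{j,a_j}\ge1+\sum_jw_{j,a'_j}\qquad\text{for all queried }a,a'\text{ with }f(x^a)>f(x^{a'}).\tag{9}$$
Reject if it is infeasible in any of $\lceil(2/\epsilon)\ln(1/\delta)\rceil$ rounds.

If $f=u(\sum_iv_i)$, let $w_{j,p}$ be the sum of the $v_i$ over block $j$ of example $p$. A large multiple of $w$ satisfies (9), so the test accepts.

Conversely, suppose that $w$ satisfies (9). Let $u(v)$ be the largest queried value whose score is at most $v$, or zero if there is none. This link fits every query exactly, so $Z=0$. With exact values $Z\in[0,1]$. Hence, if $\mathrm{opt}(f)\ge\epsilon$, each round rejects with probability at least $E[Z]\ge\epsilon/2$.

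Forming the queries takes $O(nN)$ time per round, and (9) has size polynomial in $1/\epsilon$. □

### 6.1 Short cancellation violations

The system (9) uses only comparisons, so the test applies to any ranking given by a real function $f$. A *cancellation violation* is a nonempty, positively weighted, finite collection of pairs $(x,x')$ with $f(x)>f(x')$, in which every feature has the same weighted distribution among the winners as among the losers. Figure 1 contains one.

On a finite domain, a ranking can be represented by an additive score, with ties broken freely, exactly when it has no violation (cf. [22]). For approximate representation, it is enough to exclude short violations.

**Corollary 1.** *Let $f$ be any real function, and let $x,x'$ be independent draws from a product distribution. Either some additive $S$ has*
$$P[f(x)>f(x')\text{ and }S(x)\le S(x')]\le\epsilon,$$
*or $f$ has a cancellation violation on $\mathrm{poly}(1/\epsilon)$ points.*

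The proof is in Appendix B.

## 7 Conclusions

With independent features and query access, the quality of the best mono-additive model can be measured at a cost independent of the number of features. The reason is that a fixed target gains almost nothing from interactions confined to random blocks.

The true exponent is open. Estimating classification error from noisy labels needs $\Omega(\epsilon^{-2})$ queries even for constant $f$, and our upper bound is far from this. It would also be useful to know how much dependence among the features can be tolerated, since [9] rules out arbitrary dependence. Finally, the test in part 2 runs in polynomial time, but the estimator in part 1 uses exhaustive search. We do not know whether that search can be avoided.

## References

1. M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.
2. M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
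3. G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54(2), 2008.
4. E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.
5. A. De, E. Mossel, and J. Neeman. Robust testing of low dimensional functions. *STOC*, 2021.
6. I. Diakonikolas, H. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. Servedio, and A. Wan. Testing for concise representations. *FOCS*, 2007.
7. I. Dinur and K. Golubev. Direct sum testing: the general case. *RANDOM*, 2019.
8. E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4), 2004.
9. D. Glasner and R. Servedio. Distribution-free testing lower bound for basic Boolean functions. *Theory of Computing*, 5, 2009.
10. O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.
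11. A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615, 2023.
12. N. Harms. Testing halfspaces over rotation-invariant distributions. *SODA*, 2019.
13. J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics*, 35(6), 2007.
14. L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.
15. A. Kalai. Learning monotonic linear functions. *COLT*, 2004.
16. A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
17. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
18. K. Matulef, R. O'Donnell, R. Rubinfeld, and R. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39(5), 2010.
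19. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1), 2010.
20. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
21. H. Rabitz and Ö. Alış. General foundations of high-dimensional model representations. *Journal of Mathematical Chemistry*, 25, 1999.
22. D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1(2), 1964.
23. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
24. A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71, 1995.
25. C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 1968.

## A Proof of Lemma 1

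We use Esseen's inequality [25]. If the $V_j$ are independent real random variables with independent copies $V_j'$, and $S=\sum_jV_j$, then for every $s>0$,
$$\sup_aP[|S-a|\le s]\le C\Big(\sum_jE\big[\min((V_j-V_j')^2/s^2,1)\big]\Big)^{-1/2}.\tag{10}$$

By shifting the link, we may assume that each $V_j$ has median zero. Then $V_j=0$ on empty blocks, and $P[|V_j-V_j'|\ge a]\ge\frac12P[|V_j|\ge a]$ for all $a>0$. So the sum in (10) is at least $\theta(s)/2$, where
$$\theta(s)=\sum_jE[\min(V_j^2/s^2,1)].$$
The function $\theta$ is continuous and tends to zero as $s\to\infty$.

At a cost of $T^{-1/2}$ in $L^1$, we may also assume that $u$ is continuous. Indeed, take increasing finite sets whose union is dense and contains every discontinuity of $u$. The piecewise linear interpolants of $u$ on these sets, extended by constants, are links that converge to $u$ pointwise.

Fix a smooth probability density $K$ supported in $[-1,1]$, and let $u_s(a)=\int u(a-sv)K(v)\,dv$. This is again a link. There are two cases.

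If $\theta(s)<T$ for every $s>0$, then by continuity of $u$ we can choose $s$ so small that $E|u_s(S)-u(S)|\le T^{-1/2}$.

Otherwise choose $s$ with $\theta(s)=T$. By (10),
$$E|u_s(S)-u(S)|\le E[u(S+s)-u(S-s)]=\int P[|S-a|\le s]\,du(a)\le C/\sqrt T.$$

In both cases, use the components $V_j/s$ and the link $a\mapsto u_s(sa)$. The $p$th derivative of this link is bounded by $\int|K^{(p)}|$. □

## B Proof of Corollary 1

Let $q(x)=P_{x'}[f(x')<f(x)]$ be the rank of $x$, and use squared error.

Suppose first that $\mathrm{opt}(q)<\epsilon^3/64$, as witnessed by $u(S)$. For each $x$,
$$P_{x'}\big[f(x')<f(x)\text{ and }q(x)-q(x')\le\epsilon/2\big]\le\epsilon/2,$$
because $q(x)-q(x')$ is then the probability that $f$ lies in $[f(x'),f(x))$. If instead $q(x)-q(x')>\epsilon/2$ and $S(x)\le S(x')$, then $|q-u(S)|>\epsilon/4$ at one of the two points. By Markov's inequality, this has probability at most $2(\epsilon^3/64)(16/\epsilon^2)=\epsilon/2$. So the first alternative holds.

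Otherwise, run the test of Theorem 1 on $q$ with accuracy $\epsilon^3/64$. With positive probability it produces an infeasible system (9) on $\mathrm{poly}(1/\epsilon)$ points. By Farkas' lemma, some nonzero nonnegative combination of its constraints cancels every variable $w_{j,p}$. In this combination, each sampled block value has the same total weight among winners and losers, and hence so does each feature value. Since $q(x)>q(x')$ implies $f(x)>f(x')$, this is a cancellation violation for $f$. □
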